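# How Much Cardinal Information Does the GSD-Front Use? Sharp Rates and a Transition at Six Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized stochastic dominance (GSD) compares classifiers under several quality metrics and is designed to exploit those measured on a cardinal scale. In practice it is computed from the orderings of scores, and of score differences, observed on a benchmark suite. We determine how much of the cardinal scale these orderings retain for $s$ data sets and $z$ continuously distributed cardinal metrics. (1) Every utility compatible with the sample is within $O_P(s^{-3/z})$ of an additive utility, and this rate is exact. (2) On the boundary of dominance, the GSD statistic has the $\sqrt s$-limit of a comparison of means if at most five cardinal metrics are tied. With $r\ge7$ ties, a bias of order $s^{-3/r}$ takes over. (3) The GSD permutation test resolves differences of order $s^{-\min(1/2,\,3/z)}$. For $z\le5$ it is asymptotically equivalent to a much cheaper test based on means. For $z\ge7$ it misses trade-offs that this test detects.

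## 1 Introduction

Benchmark studies often use several quality metrics, some cardinal and some only ordinal. Jansen, Schollmeyer, Rodemann, Blocher and Augustin [1] propose to report the *GSD-front*. One classifier dominates another if its expected utility is at least as high for every utility that respects the ordering of the scores and of their cardinal differences. The front consists of the classifiers that are not strictly dominated. Two sets of utilities enter this construction.

**Population utilities:** These respect the orderings on the whole range of the metrics. They define the GSD-front.

**Sample utilities:** These need only respect the orderings among the observed scores. They define the statistic used for estimation and testing.

The second set is larger, and its dimension grows with the suite. The consistency proofs in [1] apply uniform convergence to the first set only. Whether GSD uses cardinal information efficiently therefore depends on a question they leave open: *how fast do the sample utilities approach the population utilities?*

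A count suggests the answer. An observed score $a$ takes part in about $s^3$ comparisons of a difference $a-b$ with a difference $c-d$. In $z$ dimensions, the closest of these comparisons has a margin of about $s^{-3/z}$, so the utility of $a$ alone can be moved that far. The difficulty is to exclude larger *joint* movements. At this scale a typical score lies in only boundedly many inequalities, and these are one-sided and dependent.

### 1.1 Contribution

**Exact rate for the sample utilities:** We show that $s^{-3/z}$ is the true rate, without logarithmic factors, for every $z\ge1$ and any fixed collection of finite ordinal scales (Theorems 1 and 2).

**Estimation:** We find a transition in the behaviour of the GSD statistic at six tied cardinal metrics (Theorem 3). This determines the tolerance that the empirical GSD-front requires. The tolerance $s^{-1/4}$ of [1] works with up to eleven ties and fails with thirteen (Corollary 1).

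**Testing:** We determine the resolution of the GSD permutation test and compare it with a test based on means (Theorem 4).

### 1.2 Related work

GSD and its permutation test were developed in [2, 3]. We know of no earlier rate or limit law for their statistic with continuous cardinal metrics.

That the ordering of differences on a continuum determines a scale is classical [4]. Shepard [5] observed that finitely many points already determine it very accurately. Consistency of such ordinal embeddings is proved in [6], and error bounds governed by the spacing of the points in [7, 8]. For random points on a line that spacing is about $s^{-1}$, whereas Remark 1 gives $s^{-3}$. Recovery of preferences from finite choice data is studied in [9].

The closest mathematical work is by Conlon and Gowers [10], following Fiz Pontiveros [11]. They show that maps preserving *exact* additive quadruples on a random $s$-point subset of a finite abelian group $G$ are affine once $s^3$ exceeds a constant times $|G|\log|G|$. Our exponent has the same origin. Our sample has no exact quadruples, however, and we need a quantitative conclusion from one-sided inequalities. Recovering one value from other values by additivity is the self-correction idea of [12].

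## 2 Decision-theoretic preliminaries

Let $A=[0,1]^z\times O$, where $z\ge1$ and $O$ is a product of finitely many finite chains, possibly a single point. For $a\in A$, write $\bar a$ for its cardinal part and $o(a)$ for its ordinal part. We order $A$ componentwise, with least element $\mathbf 0=(0,o_*)$ and greatest element $\mathbf 1$.

**Definition 1** ([1, 2]). For $a\ge b$ and $c\ge d$, write $(a,b)\succeq(c,d)$ if
$$\bar a-\bar b\ge\bar c-\bar d\quad\text{and}\quad o(a)\ge o(c)\ge o(d)\ge o(b).$$
A *representation* is a strictly increasing $u:A\to\mathbb R$ such that
$$(a,b)\succeq(c,d)\ \Longrightarrow\ u(a)-u(b)\ge u(c)-u(d),\tag{1}$$
with strict inequality unless also $(c,d)\succeq(a,b)$. It is *normalized* if $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$.

We take $A$ to be the range of the quality metrics. Let $X$ and $Y$ be the scores of classifiers $C'$ and $C$ on a random data set. Then $C'\succsim C$ means that $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all representations $u$.

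Let $\mathcal F$ consist of the $z$ cardinal coordinates and the indicators of the nonempty proper upper sets of $O$. Put
$$\Delta_f=\mathbb Ef(X)-\mathbb Ef(Y),\qquad D=\min_{f\in\mathcal F}\Delta_f,$$
and write $\Delta_j$ for the $j$th cardinal coordinate. A function $\ell(a)=w\cdot\bar a+v(o(a))$ is called *additive*, with *slope* $w$. The following fact is elementary; compare [2, 4].

**Proposition 1.** *The normalized representations form a dense subset of $\operatorname{conv}\mathcal F$. In particular, $C'\succsim C$ if and only if $D\ge0$.*

## 3 GSD on a benchmark suite

The following assumption is in force throughout.

**Assumption.** The pairs $(X_i,Y_i)$, $i\le s$, are i.i.d. copies of $(X,Y)$. Their joint density lies in $[1/M,M]$, with respect to Lebesgue measure on the cardinal parts and counting measure on the ordinal parts. The law may depend on $s$, while $z$, $O$ and $M$ are fixed.

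The two scores on one data set may thus be dependent. We call the $2s$ scores *sample points*. We write "w.h.p." for "with probability tending to one", and $\xi_s\asymp_P\rho_s$ if $\xi_s>0$ w.h.p. and both $\xi_s/\rho_s$ and $\rho_s/\xi_s$ are $O_P(1)$.

**Definition 2.** The set $\mathcal N_s$ of *sample utilities* consists of all functions $u$ on the sample points and $\mathbf 0,\mathbf 1$ that satisfy (1) there and have $u(\mathbf 0)=0$, $u(\mathbf 1)=1$. A *labelling* $\sigma$ assigns $+1$ to $s$ sample points and $-1$ to the others. With sums over sample points, put
$$\langle\sigma,u\rangle=\frac1s\sum_a\sigma(a)u(a),\qquad\|u\|_p^p=\frac1s\sum_a|u(a)|^p,$$
$$d_\sigma=\min_{u\in\mathcal N_s}\langle\sigma,u\rangle,\qquad m_\sigma=\min_{f\in\mathcal F}\langle\sigma,f\rangle.$$
For the observed labelling, which is $+1$ on the $X_i$, write $d_s$ and $m_s$.

Condition (1) includes monotonicity, so sample utilities take values in $[0,1]$. The quantity $d_s=d_s(C',C)$ is the normalized, unregularized statistic of [1, Appendix A.2]. Allowing weak inequalities does not change its value, since one can mix in a representation. The statistic $m_s$ uses the population utilities instead.

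Our main result says that all sample utilities are nearly additive. Proofs are given in Appendix B.

**Theorem 1.** *Let $h=h(s)\in(0,1]^z$ satisfy $\max_jh_j\to0$ and $\prod_jh_j\ge s^{-3}$. There is $\Lambda_s=O_P(1)$ such that, w.h.p., every $u\in\mathcal N_s$ admits a nondecreasing additive function $\ell$, with slope $w\ge0$, satisfying*
$$\|u-\ell\|_1\le\Lambda_s\,w\cdot h.\tag{2}$$
*Moreover, $\ell(\mathbf 1)-\ell(\mathbf 0)=1+o_P(1)$ uniformly in $u$. In particular, all sample utilities are within $O_P(s^{-3/z})$ of additive functions.*

The freedom to choose $h$ lets the rate adapt to the metrics that carry weight. The next theorem shows that the rate cannot be improved.

**Theorem 2.** *There is $\gamma>0$ such that the following hold w.h.p.*

*i) For every set $\mathcal J$ of $r\ge1$ cardinal coordinates and every labelling $\sigma$,*
$$d_\sigma\le\frac1r\sum_{f\in\mathcal J}\langle\sigma,f\rangle-\gamma s^{-3/r}.$$

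*ii) Some $u\in\mathcal N_s$ satisfies $\|u-\ell\|_1\ge\gamma s^{-3/z}$ for every additive $\ell$.*

**Remark 1.** Let $x_1,\dots,x_s$ be independent and uniform on $[0,1]$. Consider all $y_1,\dots,y_s\in[0,1]$ whose pairwise distances are ordered exactly as those of the $x_i$. Uniformly over such $y$, the vector $y$ is an affine image of $x$ up to $O_P(s^{-3})$ in each norm $\|\cdot\|_p$, $p<\infty$. Hence the error in the maximum norm is $O_P(s^{-3+\delta})$ for every $\delta>0$.

We now turn to the statistic. Call a function $f\in\mathcal F$ *tied* if $\Delta_f=0$.

**Theorem 3.** *Fix $\delta>0$.*

*i) Uniformly over all labellings,*
$$0\le m_\sigma-d_\sigma\le\delta|m_\sigma|+O_P(s^{-3/z}).$$
*In particular, $d_s-D\to0$ in probability.*

*ii) If $\Delta_j-D$ is bounded away from zero for all but at most $r\ge1$ cardinal metrics, then $m_s-d_s\le\delta|m_s|+O_P(s^{-3/r})$.*

*iii) Let the law be fixed, with $D=0$ and exactly $r$ tied cardinal metrics. Let $(G_f)$ be centred Gaussian with the covariance of $(f(X)-f(Y))_{f\in\mathcal F}$.*

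- *If $r\le5$, then $\sqrt s\,d_s$ converges in law to $\min_{f\text{ tied}}G_f$.*
- *If $r=6$, then $\sqrt s\,d_s=O_P(1)$, but $\sqrt s\,(m_s-d_s)$ does not tend to zero in probability.*
- *If $r\ge7$, then $-d_s\asymp_Ps^{-3/r}$.*

The *$\varepsilon$-empirical GSD-front* of [1] excludes $C$ if some $C'$ has $d_s(C',C)\ge-\varepsilon$ and $d_s(C,C')<0$. We use the normalized statistic here, since without normalization the infimum is always $0$ or $-\infty$.

**Corollary 1.** *Consider finitely many classifiers with fixed laws. Suppose that each pair of distinct classifiers satisfies the Assumption and that $\succsim$ is antisymmetric. Let $\varepsilon_s\to0$ and $\sqrt s\,\varepsilon_s\to\infty$.*

*i) If every strictly ordered pair has at most $r\ge1$ tied cardinal metrics and $s^{3/r}\varepsilon_s\to\infty$, then the $\varepsilon_s$-empirical front equals the GSD-front w.h.p.*

*ii) Suppose there are just two classifiers $C'\succ C$, with $r\ge1$ tied cardinal metrics. If $s^{3/r}\varepsilon_s\to0$, then the empirical front wrongly contains $C$ w.h.p.*

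**Remark 2.** Take $z=14$ and no ordinal metrics. Let all coordinates of $X$ and $Y$ be independent and uniform, except that the last coordinate of $X$ has density $x+\tfrac12$. Then $C'\succ C$ and $r=13$, so the tolerance $s^{-1/4}$ is inconsistent. Yet the population utilities are linear, and their level sets have finite VC dimension. The VC condition of [1, Theorem 1] therefore does not suffice for the statistic computed from sample utilities.

## 4 Statistical testing

The static and dynamic GSD-tests of [1] combine finitely many pairwise tests of $H_0:C'\succsim C$. Fix $\alpha\in(0,\tfrac12)$, and let $c_s$ be the $\lfloor\alpha\binom{2s}s\rfloor$-th smallest of the values $d_\sigma$. The pairwise *GSD-test* rejects if $d_s<c_s$. The *mean test* is the same procedure with $m$ in place of $d$.

**Theorem 4.** *Let $\rho_s=s^{-\min(1/2,\,3/z)}$.*

*i) We have $-c_s\asymp_P\rho_s$. The GSD-test rejects w.h.p. if $D/\rho_s\to-\infty$. For every $z$, the mean test rejects w.h.p. if $\sqrt s\,D\to-\infty$.*

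*ii) If $z\le5$, the two tests reach the same decision w.h.p.*

*iii) Let $z\ge7$ and $D\ge-o(\rho_s)$, and suppose that $\liminf_s\Delta_j>0$ for some cardinal metric $j$. Then the rejection probability of the GSD-test tends to zero.*

Part iii) concerns the trade-offs that a front is meant to reveal. Suppose a new classifier loses by a fixed amount on one cardinal metric. Suppose its largest advantage is much greater than $s^{-1/2}$ but much smaller than $s^{-3/z}$. The mean test then establishes that it is undominated, and the GSD-test does not.

The mean test is also cheaper. It needs $z$ sample means and one minimization over the upper sets of $O$, whereas $d_s$ is defined by a linear program with order $s^4$ constraints.

## 5 Concluding remarks

**Summary:** The orderings on a suite of $s$ data sets determine a cardinal utility to precision $s^{-3/z}$. This error is negligible beside sampling noise for $z\le5$, comparable to it for $z=6$, and dominant for $z\ge7$. When the metrics have full range, the mean statistic targets the same GSD relation and avoids the loss.

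**Limitations and future research:** 1.) *Finite suites:* The results are asymptotic, with constants depending on $z$, $O$ and $M$. They do not establish the level of either test. 2.) *Singular laws:* Scores on a grid or a lower-dimensional surface have different additive structure and are not covered. 3.) *The critical case:* The limit law at six tied metrics remains open.

## Appendix A: Mathematical background

### A.1 Conventions and standard tools

The positive constants $K$ and $\gamma$ may change from line to line. They depend only on $z,O,M$ and on parameters held fixed. We use the inequalities of Bernstein and Berry–Esseen, and three further facts.

- **Symmetrization and contraction** [13, Chapter 11]. Let $\xi_i$ be i.i.d., let $\epsilon_i$ be independent random signs, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then
$$\mathbb E\sup_\psi\sum_i\bigl[\varphi(\psi(\xi_i))-\mathbb E\varphi(\psi(\xi_i))\bigr]\le2\,\mathbb E\sup_\psi\sum_i\epsilon_i\psi(\xi_i).$$
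- **Uniform law of large numbers.** Empirical averages converge uniformly over bounded sets of Lipschitz functions. In particular, w.h.p. $\|\ell\|_1\ge\gamma\sup|\ell|$ for all additive $\ell$.
- **Permutation central limit theorem** [14]. Suppose the pooled empirical covariance of $\mathcal F$ converges to $\Sigma$. For a uniform labelling, $(\sqrt s\langle\sigma,f\rangle)_{f\in\mathcal F}$ then converges in law to $N(0,2\Sigma)$.

### A.2 Counting triples

A *group* is a set of at least $\gamma s$ indices. A *block* is an ordered triple $(I_1,I_2,I_3)$ of disjoint groups. Its *triples* are the $(X_i,X_j,X_l)$ with $(i,j,l)\in I_1\times I_2\times I_3$.

**Lemma 1.** *Let $W\subset\mathbb R^z$ have volume at most $k/s^3$, where $k\le s$. Let $\mathcal T\subset A^3$ be a set on which $\pm\bar b\pm\bar c\pm\bar d\in W$, for a fixed choice of signs. The number $N$ of triples of a block in $\mathcal T$ satisfies*
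$$\mathbb EN\le Kk,\qquad\operatorname{Var}N\le K\,\mathbb EN.$$
*The same holds if one group contributes its $Y$-points.*

**Proof.** Given two points of a triple, the third completes it to an element of $\mathcal T$ with probability at most $Kk/s^3$. This bounds the mean. Each triple overlaps at most $3s^2$ others, and each of those contains a new independent point. Hence $\operatorname{Var}N\le(1+Kk/s)\mathbb EN$. ∎

If $\mathcal T$ has measure at least $\gamma\pi k/s^3$ for some $\pi>0$, then $\mathbb EN\ge\gamma\pi k$. For $q$ disjoint blocks, Chebyshev's inequality and independence give
$$P\bigl(N<\tfrac12\mathbb EN\text{ in all }q\text{ blocks}\bigr)\le\bigl(K/(\pi k)\bigr)^q.\tag{3}$$

### A.3 Averaging over triples

A *layer* is a set $[0,1]^z\times\{o\}$. Let $\omega$ be the reciprocal of the density of $X$. For a group $I$ and a cube $R$ in one layer, put
$$\mu_{I,R}=\frac1{|I|}\sum_{i\in I:\,X_i\in R}\omega(X_i)\,\delta_{\bar X_i}.$$
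Its expectation is Lebesgue measure on the cube.

Let $I_0,\dots,I_3$ be disjoint groups. Let $\nu_2,\nu_3$ be measures of this form, built from $I_2,I_3$ and possibly reflected in the origin. Let $\upsilon$ be the uniform density on a box of volume $k/s^3$. Put $\kappa=\nu_2*\nu_3*\upsilon$ and $\tilde\kappa=\kappa-\mathbb E\kappa$. For $g\in\mathbb R^{I_1}$ and a fixed sign, define
$$Tg(x)=\frac1{|I_1|}\sum_{i\in I_1}g_i\,\tilde\kappa(x\mp\bar X_i).$$

**Lemma 2.** *Let $1\le k\le s^{1/4}$.*

*i) We have $\displaystyle\mathbb E\sup_{\|g\|_2\le1}\frac1s\sum_{i\in I_0}|Tg(\bar X_i)|\le Kk^{-1/2}$.*

*ii) There is an event $\mathcal E$ of probability at least $1-Ks^{-1/4}$ such that, for fixed $t>0$ and $q\ge2$ and all $\eta\le1$,*
$$\mathbb E\Bigl[1_{\mathcal E}\sup_{0\le g\le1,\ \|g\|_1\le\eta}\frac1s\#\{i\in I_0:|Tg(\bar X_i)|>t\}\Bigr]\le Kk^{-1/2}\eta^{1-1/q}.$$

**Proof.** Let $f_2,f_3$ be the indicator densities of $\mathbb E\nu_2,\mathbb E\nu_3$. For $p\in\{2,4\}$, the Fourier transforms satisfy $\mathbb E|\hat\nu_j-\hat f_j|^p\le Ks^{-p/2}$ at every frequency. By independence,
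$$\mathbb E|\hat{\tilde\kappa}|^p\le K|\hat\upsilon|^p\bigl(s^{-p}+s^{-p/2}(|\hat f_2|^p+|\hat f_3|^p)\bigr).$$
Since $|\hat\upsilon|\le1$ and $\int|\hat\upsilon|^2=s^3/k$, this gives
$$\mathbb E\int\tilde\kappa^2\le Ks/k,\qquad\mathbb E\int|\hat{\tilde\kappa}|^4\le K/(sk).\tag{4}$$

Consider the Gram matrix in $L^2(\mathbb R^z)$ of the functions $\tilde\kappa(\cdot\mp\bar X_i)$, $i\in I_1$. Its diagonal entries equal $\int\tilde\kappa^2$. Each other entry is the autocorrelation of $\tilde\kappa$, evaluated at an independent point with bounded density. By Plancherel and (4), its expected square is at most $K/(sk)$. Bounding the off-diagonal part by its Frobenius norm, we find that the expected operator norm is at most $Ks/k$. Hence
$$\int(Tg)^2\le\Gamma\|g\|_2^2\quad\text{for all }g,\qquad\text{where }\mathbb E\Gamma\le K/k.\tag{5}$$

Now condition on $I_1,I_2,I_3$ and apply symmetrization and contraction to $I_0$. For any class of vectors $g$,
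$$\mathbb E\sup_g\frac1s\sum_{l\in I_0}\varphi(Tg(\bar X_l))\le\sup_g\mathbb E\varphi(Tg(\bar X))+K\,\mathbb E\sup_g\frac1s\sum_{i\in I_1}g_i\xi_i,\tag{6}$$
where $\varphi\ge0$ and $\xi_i=\frac1s\sum_{l\in I_0}\epsilon_l\tilde\kappa(\bar X_l\mp\bar X_i)$. By (4), the unconditional second moment of $\xi_i$ is at most $K/k$. Part i) follows from (5), (6) and Cauchy–Schwarz, with $\varphi=|\cdot|$.

For ii), let $\mathcal E$ be the event that no translate of the box contains four of the pairwise sums defining $\nu_2*\nu_3$. If two such pairs share a point, the difference of their other points lies in a fixed set of volume $Kk/s^3$. This happens with probability at most $Kk/s$. Four disjoint pairs occur with probability at most $Ks^8(k/s^3)^3\le Ks^{-1/4}$.

On $\mathcal E$ we have $|\tilde\kappa|\le Ks/k$ and $\int|\tilde\kappa|\le K$. The summands of $\xi_i$ are then bounded by $K/k$ and have total conditional variance at most $K/k$. Bernstein's inequality gives $\mathbb E|\xi_i|^q\le Kk^{-q/2}$. Apply (6) with $\varphi(x)=(|x|-t/2)_+\le x^2/(2t)$. The first term contributes at most $K\eta/k$ by (5). The second contributes at most $Kk^{-1/2}\eta^{1-1/q}$ by Hölder's inequality. ∎

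## Appendix B: Proofs

### B.1 Proof of Proposition 1

Let $u$ be a normalized representation, and let $x,y,x+y\in[0,1]^z$. The pairs $((x+y,o),(x,o_*))$ and $((y,o),(0,o_*))$ are related in both directions. Therefore
$$u(x+y,o)=u(x,o_*)+u(y,o).$$
Taking $o=o_*$ shows that the monotone function $u(\cdot,o_*)$ satisfies Cauchy's equation, so it is linear. Taking $y=0$ gives $u(x,o)=w\cdot x+v(o)$. Decomposing $v$ into its level sets shows that $u\in\operatorname{conv}\mathcal F$.

Conversely, each $f\in\mathcal F$ satisfies (1), and every strict relation is strict for some $f$. So every convex combination of $\mathcal F$ with positive coefficients is a representation. ∎

### B.2 Proof of Theorem 1

We first prove the bound on a core of small cubes, and then extend it to all of $A$.

**Step 0: Reduction and notation.** A sequence is $O_P(1)$ if it is $O_P(K_s)$ for every sufficiently slowly diverging $K_s$. We may therefore enlarge $h$ by such a factor and then shrink it, so that
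$$k_0:=s^3\prod_jh_j\to\infty,\qquad k_0\le\log s,\qquad\max_jh_j\to0.$$
Let $H=\prod_j[0,h_j]$. For $1\le k\le s$, choose a box
$$H_k\subset\max(1,k/k_0)\,H\quad\text{of volume }k/s^3,$$
with a vertex at the origin and diameter $o(1)$ uniformly in $k$. For $k\le k_0$, shrink $H$. For $k>k_0$, multiply its sides by $k/k_0$ and cap them at $\max(\max_jh_j,s^{-2/z})$. The volume is then at least $k/s^3$, and we shrink as needed.

Call $(a,b,c,d)$ *admissible* if $o(a)=o(c)$, $o(b)=o(d)$, and either $a\ge b$, $c\ge d$ or $a\le b$, $c\le d$. Its *defect* is $y=\bar a-\bar b-\bar c+\bar d$. Let $\ell$ be additive with slope $w$, and put
$$g=u-\ell,\qquad\lambda=\sum_j|w_j|h_j.$$
For an admissible quadruple with $y\in\pm H_k$, condition (1) gives
$$\pm\bigl(g(a)-g(b)-g(c)+g(d)\bigr)\ge-\max(1,k/k_0)\,\lambda.\tag{7}$$

The *core* consists of the regions $U_o=[\frac12,1]^z\times\{o\}$, $o\in O$, and $V=[0,\frac12]^z\times\{o_*\}$. Call $V$ and each $U_o$ *partners*. For partners $R,R'$, all quadruples with $a,c\in R$ and $b,d\in R'$ are admissible. In Steps 1 and 2 we allow $\ell$ a separate intercept on each region, which preserves (7) for these quadruples. Norms in these two steps run over the $X$-points in the core.

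Let $\chi=1_R*1_{R'}*1_{-R'}$, identifying regions with their cubes. This function is Lipschitz, and positive at all points of sup-distance less than $\frac12$ from $R$. For a block, and with $\upsilon^\pm$ the uniform density on $\pm H_k$, define
$$J^\pm_g(x)=\iiint\bigl(g(b)+g(c)-g(d)\bigr)\,\upsilon^\pm(x-\bar b-\bar c+\bar d)\,d\mu_{I_1,R'}(b)\,d\mu_{I_2,R}(c)\,d\mu_{I_3,R'}(d).$$
Each of its three terms averages $\omega g$ over one group against a kernel $\kappa$ as in Lemma 2. For $g\equiv1$, the value $J_1^\pm(\bar a)$ is the total weight of the triples with defect in $\pm H_k$.

**Step 1: Large residuals are rare.** We claim that for each $p\ge2$, w.h.p. all $u$ and $\ell$ satisfy
$$\|g\|_p\le K(\lambda+\|g\|_2).\tag{8}$$
Let $L=4^{p+1}$ and choose an integer $q$ with $2^{q/4}\ge L$. Split the indices into $3q+1$ nearly equal groups. For each group, arrange the others into $q$ blocks. Fix a partner for each region. Put
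$$k_i=2^ik_0,\qquad\eta_i=\eta_0L^{-i},\qquad t_i=4^i\bigl(\lambda+\eta_0^{-1/2}\|g\|_2\bigr),$$
with a small constant $\eta_0$. For $i\le\log_Ls$ we have $k_i\le s^{1/4}$. Let $S_i$ be the set of $X$-points in the core with $|g|>t_i$. Then $|S_0|\le\eta_0s$. We show inductively that $|S_i|\le\eta_is$.

Work with $k=k_i$, and let $a$ be an $X$-point in the core. By (3) and the positivity of $\chi$, except with probability $Kk_i^{-q}$, each sign has a block with $J_1^\pm(\bar a)\ge\gamma_1$, for a constant $\gamma_1>0$.

The weight of the triples meeting $S_i$ is at most the sum of three terms of the form $K\eta_i+|T(\omega1_{S_i})(\bar a)|$. Choose $\eta_0$ with $K\eta_0\le\gamma_1/8$. If all the $T$-terms are at most $\gamma_1/8$, then for each sign some triple avoids $S_i$. In that case (7) yields
$$|g(a)|\le3t_i+2^i\lambda\le t_{i+1}.$$

Lemma 2 ii) bounds the number of points with a larger $T$-term, simultaneously for all possible sets $S_i$. By Markov's inequality, there are at most $\eta_{i+1}s$ exceptional points of either kind, except with probability
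$$K\frac{k_i^{-q}+k_i^{-1/2}\eta_i^{1-1/q}}{\eta_{i+1}}+Ks^{-1/4}\le Kk_0^{-1/2}2^{-i/4}+Ks^{-1/4}.$$
The sum of these probabilities over $i\le\log_Ls$ tends to zero. After the last stage $\eta_{i+1}s<1$, so $S_{i+1}$ is empty. Summing over the levels proves (8).

**Step 2: The bound on the core.** For each $u$, let $\ell$ be its least-squares fit on the core, with weights $\omega$, one common slope and separate intercepts. We claim that w.h.p. all $u$ satisfy
$$\|g\|_2\le K\lambda.\tag{9}$$

Use five groups and $k=k_0$. Averaging (7) gives, wherever the denominators are positive,
$$J_g^+(\bar a)/J_1^+(\bar a)-\lambda\le g(a)\le J_g^-(\bar a)/J_1^-(\bar a)+\lambda.$$
In each term of $J_g^\pm$, replace $\kappa$ by the convolution $f_2*f_3$ of the two cube indicators. The result does not depend on the sign; call it $\chi F_g$. On $R$, the supremum and the Lipschitz constant of $F_g$ are at most $K\|g\|_2$. Moreover, $F_1\to1$ uniformly in probability.

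Since $|\mathbb E\kappa-f_2*f_3|\le K\max_jh_j$, Lemma 2 i) shows that this replacement has average error $o_P(1)\|g\|_2$ on each group outside the block. Hence, on events of probability tending to one, every $u$ satisfies
$$|g(a)-F_g(\bar a)|\le\lambda+o(1)\|g\|_2\tag{10}$$
at all but $o(s)$ points $a\in R$ of such a group. We may assume that on these events (8) holds for $p=4$, and that the uniform law of large numbers holds for every $\mu_{I,R}$.

Suppose (9) fails on these events for every $K$. Then there is a sequence of samples and utilities with $s\to\infty$ along which, after rescaling, $\|g\|_2=1$ and $\lambda\to0$. By Arzelà–Ascoli we may assume that the finitely many functions $F_g$ converge uniformly.

By (10), limits that approximate $g$ on the same group and region coincide. Any two of the five groups lie outside a common block. So each region has a single continuous limit $f$. By (10) and the bound on $\|g\|_4$, we have $\|g-f\|_2\to0$.

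For partners $R,R'$, consider Lebesgue measure on the quadruples with $a,c\in R$, $b,d\in R'$ and defect zero. Put
$$\Psi=f(a)-f(b)-f(c)+f(d).$$
Passing to the limit in the definition of $F_g$ shows that $\Psi$ has mean zero given $a$. Exchanging the roles of $R$ and $R'$ shows that it has mean zero given $d$. The map $(a,b,c,d)\mapsto(c,d,a,b)$ preserves the measure and negates $\Psi$, so the same holds given $c$ and given $b$. Thus $\Psi$ is orthogonal to each of its four terms, and $\int\Psi^2=0$.

By continuity, $f(a)-f(c)=f(b)-f(d)$ whenever $\bar a-\bar c=\bar b-\bar d$. So increments of $f$ depend only on the displacement, and $f$ is affine on each region with one common slope. The least-squares equations make $f$ orthogonal to all such functions. Hence $f=0$, which contradicts $\|g\|_2=1$. This proves (9).

**Step 3: Extension to all of $A$.** From now on, $\ell=w\cdot x+v(o)$, where $v(o)$ is the fitted intercept on $U_o$. Call $E\subset A$ *controlled* if, for every $p<\infty$, the $p$-norm of $g$ over the $X$-points in $E$ is at most $O_P(1)\lambda$, uniformly in $u$. By (8) and (9), each $U_o$ is controlled.

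We use the following transfer estimate. Let $E$ be controlled, and fix a sign, a vector $\tau$ and a set of *targets* in $A$. Suppose that for each target $a$ and each dyadic $k\le s$ we have a set of triples in $E^3$, with defects in $\tau\pm H_k$ and measure at least $\gamma\pi(a)k/s^3$.

Use groups and blocks as in Step 1. For each target sample point $a$, let $k(a)$ be the least dyadic $k$ for which one of its blocks contains such a triple $(b,c,d)$. Fix that triple and put
$$\beta(a)=k(a)\lambda+|g(b)|+|g(c)|+|g(d)|.$$

*Claim. If $\pi\equiv1$, then $\|\beta\|_p\le O_P(1)\lambda$ for every $p$. If $\int\pi^{-4/3}<\infty$, this holds for $p=1$.*

By (3), $P(k(a)>k)\le Kk^{-q}$ in the first case, with $q$ as large as we wish. In the second case it is at most $Kk^{-4/3}$. So w.h.p. every $k(a)$ is defined, and the term $k(a)\lambda$ obeys the claim.

Let $n_k(i)$ count the targets with $k(a)=k$ whose triple contains $X_i$. The same tail bound gives $\mathbb E\|n_k\|_1\le Kk^{-4/3}$. Lemma 1, applied given $X_i$, gives $\mathbb E\|n_k\|_2^2\le Kk^2$. By interpolation,
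$$\mathbb E\|n_k\|_{4/3}\le(\mathbb E\|n_k\|_1)^{1/2}(\mathbb E\|n_k\|_2)^{1/2}\le Kk^{-1/6}.$$
Summing over dyadic $k$ shows that $n=\sum_kn_k$ has $\|n\|_{4/3}=O_P(1)$. Finally,
$$\frac1s\sum_in(i)|g(X_i)|^p\le\|n\|_{4/3}\,\|g\|_{4p}^p,$$
with the last norm taken over $E$. This proves the claim.

We apply the claim within each layer, with $\tau=0$, to admissible triples of both signs. By (7), $|g(a)|$ is at most the larger of the two resulting values $\beta(a)$. We parametrize triples by $b$, $c$ and the defect $y$, so that $\bar d=\bar c+(\bar b-\bar a)+y$.

1. *From $[\frac12,1]^z$ to $[\frac15,\frac45]^z$.* Take $b$ in the source cube with $\bar b-\bar a\in[0.1,0.4]^z$, and $\bar c\in[0.5,0.55]^z$. Then $d\ge c$ lies in the source cube, and $\pi\equiv1$.

2. *From $[\frac15,\frac45]^z$ to $[0,\frac23]^z$.* Use the same rule for $b$, and $\bar c\in[0.2,0.25]^z$. Again $\pi\equiv1$. Reflection in the centre of the unit cube gives $[\frac13,1]^z$.

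3. *From $[0,\frac23]^z\cup[\frac13,1]^z$ to the whole layer.* Let $\pi_+=\prod_j(1-\bar a_j)$ and $\pi_-=\prod_j\bar a_j$. Take $\bar b_j-\bar a_j\in[\frac13,\frac12]\,(1-\bar a_j)$ and $\bar c\in[0,0.1]^z$. Every $y\in H_k$ gives $d\ge c$, and so does a fraction at least $3^{-z}\pi_+$ of $-H_k$. We may thus take $\pi=\pi_+$ for the plus sign and $\pi=\pi_+^2$ for the minus sign. The reflected construction gives $\pi_-^2$ and $\pi_-$, respectively. For either sign, the better choice has $\pi\ge(\pi_+\pi_-)^{2/3}$, and $\int(\pi_+\pi_-)^{-8/9}<\infty$.

In the last application the targets include the $Y$-points, since a target and its blocks come from different data sets. We obtain $\|g\|_1\le O_P(1)\lambda$ over all sample points.

**Step 4: Monotonicity.** Let $o\ge o'$, and let $\tau$ be zero or a quarter of a coordinate vector. Apply the claim to targets $a\in U_o$, with $c\in U_{o'}$, $b,d\in V$ and defect in $\tau+H_k$. The positivity of $\chi$ allows $\pi\equiv1$. Here $(a,b)\succeq(c,d)$, so
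$$w\cdot\tau+v(o)-v(o')\ge-\beta(a)-|g(a)|.$$
Averaging over the targets gives $w_j\ge-O_P(1)\lambda$ and $v(o)-v(o')\ge-O_P(1)\lambda$.

Replace $w$ by its positive part $w^+$, and $v(o)$ by $\max_{o'\le o}v(o')$. This changes $\ell$ by $O_P(1)\lambda$. Also $\lambda\le w^+\cdot h+o_P(1)\lambda$. This proves (2).

**Step 5: Normalization.** Since $0\le u\le1$, inequality (2) and the norm equivalence in A.1 show that $\ell$ is bounded w.h.p. and that $\|u-\ell\|_1=o_P(1)$, uniformly in $u$. Fix a small $\delta>0$. Then w.h.p., for every $u$, each cell of a grid of mesh $\delta$ in each layer contains a sample point with $|u-\ell|\le\delta$.

In the lowest layer, choose such points $c$ near $(\frac34,\dots,\frac34)$ and $d$ near $(\frac12,\dots,\frac12)$. Choose two more, $a^-$ and $a^+$, at distance at most $K\delta$ from each other and with $\bar a^-\le\bar c-\bar d\le\bar a^+$. Comparing the pairs $(a^\pm,\mathbf 0)$ with $(c,d)$ gives
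$$u(a^-)\le u(c)-u(d)\le u(a^+).$$
Hence $|\ell(\mathbf 0)|\le K\delta$. The same argument in the highest layer gives $|\ell(\mathbf 1)-1|\le K\delta$. ∎

*Proof of Remark 1.* The farthest pair, and the distances from one of its ends, determine the order of the $y_i$ up to reflection. After reflecting, $u(x_i)=y_i$ satisfies (1) on the sample. Steps 0–3 use nothing else about $u$. For $z=1$, the second application in Step 3 already shows that the whole interval is controlled. The fitted slope is bounded because $0\le y_i\le1$. ∎

### B.3 Proof of Theorem 2

Let $\ell_0$ be the average of the coordinates in $\mathcal J$, and let $t=\gamma s^{-3/r}$. Each inequality (1) corresponds to a formal expression $a-b-c+d$. Cancel repeated points, and discard expressions with no sample point left. Call an expression *tight* if the $\mathcal J$-coordinates of its defect all lie in $[0,4rt]$. Let $N$ be the number of tight expressions.

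Each sample point has bounded conditional density given all the others. So each of the at most $Ks^4$ expressions is tight with probability at most $K\gamma^rs^{-3}$, and $\mathbb EN\le K\gamma^rs$.

Expressions involving disjoint sets of data sets are independent. There are $O(s^4)$ pairs involving exactly the same data sets, each jointly tight with probability $O(s^{-3})$. In each of the $O(s^7)$ other overlapping pairs, one expression involves a data set absent from the other, so the joint probability is $O(s^{-6})$. Hence $\operatorname{Var}N=O(s)$.

For small $\gamma$, therefore, w.h.p. at least $s$ sample points occur in no tight expression. Call them *free*. Every inequality involving a free point is satisfied by $\ell_0$ with slack greater than $4t$. So we may change $\ell_0$ by up to $t$ at all free points at once and remain in $\mathcal N_s$. The change $-t\sigma$ proves i).

For ii), take $r=z$ and make this change with a uniformly random labelling $\sigma$. Call the result $u$. Uniformly over additive $\ell$, we have $|\langle\sigma,\ell\rangle|\le o_P(1)\|\ell\|_1$, because these functions form a space of fixed dimension. Thus
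$$\|u-\ell\|_1\ge\langle\sigma,\ell-u\rangle\ge t-o_P(1)\|\ell-\ell_0\|_1\ge t-o_P(1)\bigl(\|u-\ell\|_1+2t\bigr).$$
This gives ii), after halving $\gamma$. ∎

### B.4 Proof of Theorem 3

Since $\mathcal F\subset\mathcal N_s$, we have $d_\sigma\le m_\sigma$. Write the function $\ell$ of Theorem 1 as a constant plus $\sum_f\theta_ff$, where $\theta_f\ge0$ and $\sum_f\theta_f=1+o_P(1)$. The coefficient of the $j$th coordinate $x_j$ is $w_j$. Uniformly in $u$ and $\sigma$,
$$\langle\sigma,u\rangle\ge(1+o_P(1))\,m_\sigma+\sum_jw_j\bigl(\langle\sigma,x_j\rangle-m_\sigma-\Lambda_sh_j\bigr).\tag{11}$$
Taking all $h_j=s^{-3/z}$ proves i).

For ii), choose $z-r$ metrics for which $\Delta_j-D$ is bounded away from zero. Give them $h_j=\zeta_s$, where $\zeta_s\to0$ slowly, and give the others $h_j=\zeta_s^{-(z-r)/r}s^{-3/r}$. For the observed labelling, the chosen metrics contribute nonnegative terms to (11) w.h.p. The others contribute at least $-O_P(\zeta_s^{-(z-r)/r}s^{-3/r})$. Since $\zeta_s$ may decay arbitrarily slowly, ii) follows.

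For iii), the central limit theorem gives $\sqrt s\,m_s\to\min_{f\text{ tied}}G_f$ in law. Part ii), applied with $\max(r,1)$ and arbitrary $\delta$, gives the limit for $r\le5$ and both upper bounds for $r\ge6$. Theorem 2 i), applied to the set $\mathcal J$ of tied cardinal metrics, gives the lower bound for $r\ge7$.

For $r=6$, the same theorem bounds $\sqrt s(m_s-d_s)$ from below, w.h.p., by a variable converging in law to
$$\min_{f\text{ tied}}G_f-\frac16\sum_{f\in\mathcal J}G_f+\gamma.$$
This exceeds $\gamma/2$ near $G=0$, and hence with positive probability. ∎

### B.5 Proof of Corollary 1

Suppose $C$ is in the GSD-front. By antisymmetry, $D<0$ for every competitor $C'$, so $d_s(C',C)<-\varepsilon_s$ w.h.p.

Suppose instead that $C'\succ C$. Then $d_s(C,C')<0$ w.h.p. By Theorem 3, $d_s(C',C)\ge-O_P(s^{-1/2}+s^{-3/r})$, which is at least $-\varepsilon_s$ w.h.p. This proves i).

In ii), the conditions on $\varepsilon_s$ force $r\ge7$. Theorem 3 iii) then gives $d_s(C',C)<-\varepsilon_s$ w.h.p. ∎

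### B.6 Proof of Theorem 4

It suffices to argue along subsequences on which the covariance of $\mathcal F$ under the pooled law converges. Its diagonal entries are bounded away from zero. Let $c_s'$ be the critical value of the mean test. By the permutation central limit theorem, $\sqrt s\,c_s'$ converges in probability to the $\alpha$-quantile $c'$ of a minimum of centred Gaussians. Since $\alpha<\frac12$, we have $c'<0$.

For $\delta<1$ the map $x\mapsto x-\delta|x|$ is increasing. So Theorem 3 i) passes to order statistics:
$$0\le c_s'-c_s\le\delta|c_s'|+O_P(s^{-3/z}).\tag{12}$$

i) Inequality (12) gives $-c_s=O_P(\rho_s)$, and also the lower bound for $z\le6$. For $z\ge7$, the lower bound follows from Theorem 2 i) with $r=z$, because $\langle\sigma,f\rangle=O_P(s^{-1/2})$ for a uniform labelling. Both power statements follow from $d_s\le m_s=D+O_P(s^{-1/2})$.

ii) By (12) and Theorem 3 i), outside an event of vanishing probability the decisions can differ only if $|\sqrt s\,m_s-c'|\le K\delta$. Under the Assumption, each $f(X)-f(Y)$ has variance bounded away from zero. By Berry–Esseen and a union bound over $\mathcal F$, this event has probability at most $K\delta+o(1)$. Let $\delta\to0$.

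iii) Suppose $\Delta_j\ge\gamma$. Along subsequences with $D\ge\gamma/2$, we have $d_s>0>c_s$ w.h.p. Otherwise $\Delta_j-D\ge\gamma/2$, and Theorem 3 ii) applies with $r=z-1$. It gives
$$d_s\ge m_s-\tfrac12|m_s|-O_P\bigl(s^{-3/(z-1)}\bigr)\ge-o_P(\rho_s).$$
By i), $d_s>c_s$ w.h.p. ∎

## References

[1] C. Jansen, G. Schollmeyer, J. Rodemann, H. Blocher, T. Augustin. Statistical multicriteria benchmarking via the GSD-front. arXiv:2406.03924, 2024.

[2] C. Jansen, G. Schollmeyer, H. Blocher, J. Rodemann, T. Augustin. Robust statistical comparison of random variables with locally varying scale of measurement. *UAI*, 2023.

[3] C. Jansen, M. Nalenz, G. Schollmeyer, T. Augustin. Statistical comparisons of classifiers by generalized stochastic dominance. *JMLR* 24, 2023.

[4] D. Krantz, R. D. Luce, P. Suppes, A. Tversky. *Foundations of Measurement I*. Academic Press, 1971.

[5] R. N. Shepard. Metric structures in ordinal data. *J. Math. Psychol.* 3, 1966.

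[6] M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

[7] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli* 23, 2017.

[8] J. Ellenberg, L. Jain. Convergence rates for ordinal embedding. arXiv preprint, 2019.

[9] C. Chambers, F. Echenique, N. Lambert. Recovering preferences from finite data. *Econometrica* 89, 2021.

[10] D. Conlon, W. T. Gowers. Freiman homomorphisms on sparse random sets. *Q. J. Math.* 68, 2017.

[11] G. Fiz Pontiveros. Freiman homomorphisms of random subsets of $\mathbb Z_N$. *Combin. Probab. Comput.* 22, 2013.

[12] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47, 1993.

[13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32, 1961.
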